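# Nearly Matching Optimal Chordal Markov Networks of Bounded Clique Size via Local Search over Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The best Bayesian network for a scoring function is at least as good as the best chordal Markov network, and this relaxation drives branch-and-bound search for chordal structures. Both optima are hard to approximate. We determine how far the relaxation can nevertheless be exploited in polynomial time. For arbitrary local scores, any fixed bound $k$ on the number of parents, and any fixed $\varepsilon>0$, we find in polynomial time a Bayesian network whose gain over the empty graph is at least $1-\varepsilon$ times that of every chordal network on the same candidate parent sets. The degree of the polynomial depends on neither $k$ nor $\varepsilon$. A slower polynomial-time variant competes with all Bayesian networks whose skeleton excludes a fixed minor. For a sufficiently large constant $k$, and unless P = NP, neither concession can be removed. It is NP-hard to compute any number between the two optima, and NP-hard to find a chordal network of positive gain. Both hardness results hold for score-equivalent score tables.

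## 1 Introduction

Chordal Markov networks are the graphical models that can be read both as Markov networks and as Bayesian networks. In chordal Markov network structure learning (CMSL), one seeks a chordal graph maximizing a score such as BDeu or BIC. The task is NP-hard already for the likelihood with bounded clique size [25]. Exact algorithms use constraint solving [9], integer programming [26], dynamic programming in $O(4^n)$ time for $n$ variables [15], or branch and bound [23].

The branch-and-bound algorithm of Rantanen, Hyttinen and Järvisalo [23] relaxes CMSL to Bayesian network structure learning (BNSL). The relaxation is itself NP-hard, and they solve it by tabulating all $2^n$ subsets of the variables [24]. However, their search does not need the best Bayesian network. Any Bayesian network known to be as good as every chordal network would give a valid bound. Such a network would also be an explicit model that scores as well as the output of exact CMSL. We ask whether one can be found efficiently.

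The guarantees known to us deteriorate with the bound $k$ on the number of parents, which corresponds to cliques of size $k+1$. They are stated for the *gain*, the improvement in score over the empty graph. Karger and Srebro [16] find a chordal network with a fraction $1/(8^k k!(k+1)!)$ of the optimal likelihood gain. Ziegler [28] approximates BNSL, and hence competes with chordal networks, within a factor of order $k$. Harviainen, Sommer and Sorge [12] approximate the best polytree within a factor $k+1$, show this to be almost tight under the Unique Games Conjecture, and propose bounded treewidth as a next target. Other guarantees assume that the data nearly follow a model of small treewidth [21, 8], that a chordal skeleton is given [5], or that the graph of all candidate arcs is restricted [22, 11]. Convex relaxations have also been proposed [17].

In this work, we give an approximation scheme. For fixed $k$ and $\varepsilon$, it returns in polynomial time a Bayesian network with at least $1-\varepsilon$ times the optimal chordal gain (Theorem 1). It makes no assumption on the scores and uses only the given candidate parent sets. The approach extends to competitors with sublinear separators (Theorem 2). In particular, BNSL with bounded parent sets has a polynomial-time approximation scheme on the instances where *some optimal network* is planar or has bounded treewidth, however dense the candidate arcs are.

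Furthermore, we show that $\varepsilon$ cannot be zero. For a constant $k$, it is NP-hard to distinguish instances where a chordal network reaches a given score from instances where no Bayesian network does (Theorem 3). Unless P = NP, every polynomial-time upper bound for CMSL is therefore sometimes weaker than the Bayesian network bound of [23], although that bound can be matched up to a factor $1/(1-\varepsilon)$ in gain.

Our algorithm is a local search in the spirit of ordering-based search [27]. Analyzing local search with separators is an idea from geometric optimization [7, 19]. There, a graph linking the local and the global optimum must have small separators, whereas here only the competitor needs them. We also use color coding [3, 20] and the shifting technique [14, 4].

## 2 Chordal Markov Network Structure Learning

An *instance* $I$ consists of a set $V$ of $n$ variables and a list $\mathcal F$ of candidate families $(v,P)$ with rational scores $s(v,P)$. Here $P\subseteq V\setminus\{v\}$ and $|P|\le k$, where $k\ge1$. The list contains $(v,\emptyset)$ for every $v$. We write $|I|$ for the encoding length.

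A *network* is a DAG $G$ on $V$ with $(v,\mathrm{pa}_G(v))\in\mathcal F$ for all $v$. It is *decomposable* if the parents of each vertex are pairwise adjacent. The skeletons of decomposable DAGs are exactly the chordal graphs [18]. As in [23], we treat CMSL as optimization over decomposable networks.

We write

$$w(v,P)=s(v,P)-s(v,\emptyset),\qquad g_v=\max_{P:(v,P)\in\mathcal F} w(v,P),\qquad w_G(U)=\sum_{v\in U}w(v,\mathrm{pa}_G(v)).$$

The *gain* of $G$ is $w(G)=w_G(V)$. Let $\mathrm{opt}_{\rm ch}$ be the largest gain of a decomposable network and $\mathrm{opt}_{\rm BN}$ the largest gain of any network. Then $0\le \mathrm{opt}_{\rm ch}\le\mathrm{opt}_{\rm BN}$.

In a *set-function instance*, all parent sets of size at most $k$ are candidates, and $s(v,P)=s(P\cup\{v\})-s(P)$ for a set function with $s(\emptyset)=0$. The log-likelihood, BIC and BDeu have this form. Such scores are score-equivalent, and $\mathrm{opt}_{\rm ch}$ is then the best gain of a chordal graph with cliques of size at most $k+1$.

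For the algorithms we may assume $w\ge0$. To see this, raise all negative gains to zero, which lowers the gain of no competitor. Afterwards, give the empty parent set to each vertex whose chosen family has negative true gain. The true gain of the result equals the modified gain of the output.

## 3 Local Search over Bayesian Networks for CMSL

We first state the guarantees. We then describe the search, a dynamic program for its neighborhood, and the treatment of gains of different magnitudes. Proofs are given in Appendix A.

**Theorem 1.** *There are deterministic algorithms that, given an instance $I$ and $\varepsilon\in(0,1/2]$, return a network $B$ with*

*(a) $w(B)\ge(1-\varepsilon)\,\mathrm{opt}_{\rm ch}$, in time $2^{(k/\varepsilon)^{O(1/\varepsilon)}}|I|^{O(1)}$;*

*(b) $w(B)\ge \mathrm{opt}_{\rm ch}-\varepsilon n\max_v g_v$, in time $2^{O(k/\varepsilon)}|I|^{O(1)}$.*

If the candidate parent sets are closed under taking subsets, then $2^k\le|I|$. For fixed $\varepsilon$, the time is then quasi-polynomial in $|I|$ in (a) and polynomial in (b), whatever the clique size. For the log-likelihood or BIC on $N$ samples of $q$-ary variables we have $g_v\le N\ln q$, so (b) loses at most $\varepsilon\ln q$ per entry of the data table.

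A graph class $\mathcal H$ has *sublinear separators* if it is closed under subgraphs and there are $c,\delta>0$ with the following property. The vertices of each $m$-vertex member can be partitioned into $X,Y,S$ with $|S|\le cm^{1-\delta}$, with $|X|,|Y|\le 2m/3$, and with no edge between $X$ and $Y$. The graphs excluding a fixed minor form such a class [2].

**Theorem 2.** *Fix $k$, $\varepsilon\in(0,1/2]$ and a class $\mathcal H$ with sublinear separators. A deterministic polynomial-time algorithm returns a network $B$ such that $w(B)\ge(1-\varepsilon)w(G)$ for every network $G$ whose skeleton is in $\mathcal H$.*

### 3.1 Moving Blocks to the Front

The search works on a subset $U\subseteq V$ and treats the other variables as freely available parents.

**Definition 1.** A *$U$-network* assigns a candidate parent set $P_v$ to each $v\in U$ so that the arcs $u\to v$ with $u\in P_v\cap U$ form no cycle. Its gain is $\sum_{v\in U}w(v,P_v)$.

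**Definition 2.** A *block* in $U$ consists of disjoint sets $A,K\subseteq U$ and an $A$-network $(P_v)_{v\in A}$ such that $P_v\cap U\subseteq A\cup K$ for all $v\in A$. To *apply* the block to a $U$-network, give each $v\in A$ the parent set $P_v$, give each vertex of $K$ the empty parent set, and change nothing else.

Applying a block moves $K$ and then $A$ to the front of a topological order. All other vertices keep their parents and their gains. This is where the relaxation is used: the same move could create immoralities anywhere in a decomposable network.

Fix an integer $r\ge1$ and let $\gamma=\max_{v\in U}g_v$. Let $y_v$ be the gain of $v$ in the current $U$-network. A block is *profitable* if

$$\sum_{v\in A}\bigl(w(v,P_v)-y_v-\gamma/r\bigr)>\gamma|K|.\tag{1}$$

Algorithm 1 searches over a given collection $\mathcal N$ of blocks.

**Algorithm 1** The core local search.

1. **function** LOCALSEARCH$(U,r,\mathcal N)$
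2. &emsp;Let $B$ be the $U$-network with all parent sets empty.
3. &emsp;**while** $\mathcal N$ contains a profitable block **do** apply it to $B$
4. &emsp;**return** $B$

**Lemma 1.** *Algorithm 1 returns a $U$-network after at most $r|U|$ moves. Let $G$ be a network, and let $A_1,\dots,A_p$ partition $U$. Suppose that each $A_i$, with its parent sets in $G$ and some $K_i$, is a block in $\mathcal N$. Then the returned gain is at least*

$$w_G(U)-\gamma\Bigl(|U|/r+\sum_i|K_i|\Bigr).$$

### 3.2 Finding Tree-Like Blocks by Dynamic Programming

For decomposable competitors, a restricted neighborhood suffices.

**Definition 3.** An *anchor* is the empty set or a set $(P\cup\{x\})\cap U$ with $(x,P)\in\mathcal F$. A block is *tree-like* if $K$ is an anchor and $A$ can be arranged into a rooted forest so that the following hold.

1. $P_v\cap U\subseteq K$ for each root $v$.
2. $P_v\cap U\subseteq P_u\cup\{u\}$ whenever $v$ is a child of $u$ in the forest.

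**Lemma 2.** *For every decomposable network $G$, the set $U$ can be partitioned into sets $A_i$ of size at most $2r$ that, with their parent sets in $G$, form tree-like blocks satisfying $\sum_i|K_i|\le(k+1)|U|/r$.*

**Lemma 3.** *In time $2^{O(r)}|I|^{O(1)}$, one can find a profitable tree-like block with $|A|\le2r$ or decide that none exists.*

With this neighborhood, the search loses at most $(k+2)\gamma|U|/r$ against any decomposable network.

### 3.3 Separating Scales, Bounding, and Pruning

The loss above is measured by the largest gain in $U$. This is too coarse when, for example, one variable of large gain is a parent of many variables of small gain. Algorithm 2 therefore searches separately in layers of comparable $g_v$. It leaves a gap between consecutive layers, which makes cycles across layers cheap to break. It starts from a greedy solution of the kind used in [28].

**Lemma 4.** *A network of gain at least $\frac1{k+1}\sum_v g_v$ can be found in polynomial time.*

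**Algorithm 2** The approximation scheme. The choices of $r$ and $\mathcal N$ are given in the proofs of Theorems 1 and 2.

1. **function** SCHEME$(\varepsilon)$
2. &emsp;Let $t=\lceil3/\varepsilon\rceil$ and $\rho=k(k+1)t$. Let $B^*$ be the network of Lemma 4.
3. &emsp;**for** $a=0,\dots,t-1$ **do**
4. &emsp;&emsp;For $j\in\mathbb Z$, let $U_j=\{v: g_v>0,\ a+jt<\lfloor\log_\rho g_v\rfloor<a+(j+1)t\}$.
5. &emsp;&emsp;Give the empty parent set to each vertex outside these layers.
6. &emsp;&emsp;Choose the parent sets in each nonempty $U_j$ by LOCALSEARCH.
7. &emsp;&emsp;Mark each $u\in U_i$ that is now a parent of some $v\in U_j$ with $j>i$.
8. &emsp;&emsp;Give all marked vertices the empty parent set. Call the result $B_a$.
9. &emsp;&emsp;**if** $w(B_a)>w(B^*)$ **then** $B^*\leftarrow B_a$
10. &emsp;**return** $B^*$

**Lemma 5.** *Algorithm 2 returns a network. Let $G$ be a network such that each call on line 6, on a layer $U$, returns gain at least $w_G(U)-k\rho^{-t}\gamma|U|$. Then $w(B^*)\ge(1-\varepsilon)w(G)$.*

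**Bounding.** Let $U$ be the set of variables not yet placed at a node of the search of [23]. Its Bayesian network bound is, in terms of gain, the largest gain $b_{\rm BN}$ of a $U$-network. Set all gains of the variables outside $U$ to zero, apply Theorem 1(a), and let $b=w(B)/(1-\varepsilon)$. Then

$$w_G(U)\le b\le b_{\rm BN}/(1-\varepsilon)$$

for every decomposable network $G$. For fixed $k$ and $\varepsilon$, this takes polynomial time and space.

**Pruning.** Standard pruning [6] deletes $(v,P)$ when a proper subset of $P$ is a candidate scoring at least as well. This is unsafe for exact CMSL [23]. However, every decomposable network has a subnetwork within the pruned list whose gain is no smaller and whose skeleton has treewidth at most $k$. Theorem 2, run on the pruned list, thus attains $1-\varepsilon$ times the chordal optimum of the unpruned list.

## 4 Limits of the Approach

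The next theorem shows that the loss in Theorem 1 is unavoidable.

**Theorem 3.** *There is a constant $k$ for which the following problem is NP-hard. Given a set-function instance with integer scores and a positive integer $\theta$, all written in unary, distinguish $\mathrm{opt}_{\rm ch}\ge\theta$ from $\mathrm{opt}_{\rm BN}<\theta$.*

Hardness of either optimum alone does not imply this. The reduction must hide a chordal solution among many alternatives while preventing a Bayesian network from profiting by combining them.

**Corollary 1.** *Unless P = NP, each of the following holds for some constant $k$, and the first three hold for set-function instances.*

1. *No polynomial-time algorithm always computes a number in $[\mathrm{opt}_{\rm ch},\mathrm{opt}_{\rm BN}]$. In particular, none always returns a network of gain at least $\mathrm{opt}_{\rm ch}$.*
2. *The time in Theorem 1(a) cannot be made polynomial in $|I|$ and $1/\varepsilon$.*
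3. *No polynomial-time algorithm finds a decomposable network of positive gain whenever one exists.*
4. *No polynomial-time algorithm always returns a network of gain at least $\mathrm{opt}_{\rm BN}/10$.*

By item 3, the output in Theorem 1(a) cannot be required to be decomposable. By item 4, Theorem 2 fails for the class of all graphs, although it holds for every other minor-closed class.

## 5 Conclusions

For bounded clique size, the gain of the optimal chordal Markov network can be matched by a Bayesian network to any fixed relative accuracy in polynomial time. Matching it exactly is NP-hard for a sufficiently large constant clique size.

The results have three limitations. The returned network has small parent sets, so sampling and likelihood evaluation are easy, but its treewidth may be large. The dependence on $k$ and $\varepsilon$ is steep, and we have not evaluated the search empirically. Finally, Theorem 3 concerns score tables in general. Whether exact matching is easier for tables computed from data by a particular score, such as BDeu, remains open.

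## A Proofs

### A.1 The Approximation Scheme

*Proof of Lemma 1.* After a block is applied, no arc enters $A\cup K$ from the rest of $U$. A cycle would thus lie inside $A\cup K$ or entirely outside it. The first case is impossible because the vertices of $K$ are sources and the arcs within $A$ are acyclic. The second is impossible because those arcs are unchanged.

A move changes the gain by $\sum_{v\in A}(w(v,P_v)-y_v)-\sum_{u\in K}y_u$. By (1), the set $A$ is nonempty and this change exceeds $\gamma/r$. The gain stays in $[0,\gamma|U|]$, so there are at most $r|U|$ moves. (If $\gamma=0$, there are none.)

At termination, (1) fails for each of the $p$ given blocks. Summing these inequalities gives

$$w_G(U)-\sum_{v\in U}y_v-\gamma|U|/r\le\gamma\sum_i|K_i|.\qquad\square$$

*Proof of Lemma 2.* Fix a topological order of $G$. For $v\in U$, let $\tau(v)$ be the last vertex of $\mathrm{pa}_G(v)\cap U$, or an artificial root $\bot$ if this set is empty. The map $\tau$ defines a tree rooted at $\bot$. If $\tau(v)\ne\bot$, every other vertex of $\mathrm{pa}_G(v)\cap U$ precedes $\tau(v)$ and is adjacent to it. Hence

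$$\mathrm{pa}_G(v)\cap U\subseteq \mathrm{pa}_G(\tau(v))\cup\{\tau(v)\}.\tag{2}$$

While at least $r$ vertices of $U$ remain, choose a deepest node $x$ with at least $r$ remaining proper descendants. Each child subtree of $x$ has at most $r$ nodes. Remove whole child subtrees until at least $r$ nodes are removed, and let $A_i$ be the removed set. Then $r\le|A_i|\le2r$.

Put $K_i=(\mathrm{pa}_G(x)\cup\{x\})\cap U$, or $K_i=\emptyset$ if $x=\bot$. All of $K_i$ precedes all of $A_i$, so the two sets are disjoint. The conditions of Definition 3 follow from (2). Induction down the forest gives $\mathrm{pa}_G(v)\cap U\subseteq A_i\cup K_i$ for $v\in A_i$.

The fewer than $r$ vertices left at the end form a tree-like block with $K=\emptyset$. There are at most $|U|/r$ other blocks, each with $|K_i|\le k+1$. $\square$

*Proof of Lemma 3.* Let $h=\min(2r,n)$. In time $2^{O(h)}n^{O(1)}$, one can construct a family of colorings $\chi:V\to\{1,\dots,h\}$ such that every set of at most $h$ vertices receives distinct colors under one of them [3, 20]. We try each coloring $\chi$ and each anchor $K$.

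For anchors $S$ and color sets $X$, put $F(S,\emptyset)=0$ and, for $X\ne\emptyset$,

$$F(S,X)=\max\Bigl\{w(v,P)-y_v-\gamma/r+F\bigl((P\cup\{v\})\cap U,\,X'\bigr)+F(S,X'')\Bigr\}.$$

The maximum ranges over all $(v,P)\in\mathcal F$ with $v\in U\setminus K$, $P\cap U\subseteq S$ and $\chi(v)\in X$, and over all partitions of $X\setminus\{\chi(v)\}$ into $X'$ and $X''$. An empty maximum is $-\infty$.

Consider the forests of candidate families whose vertices lie in $U\setminus K$ and use exactly the colors of $X$, once each, that satisfy condition 2 of Definition 3, and whose roots have $P_v\cap U\subseteq S$. Splitting off one root shows by induction that $F(S,X)$ is the largest left-hand side of (1) over these forests.

For $S=K$, each such forest is a tree-like block. Its vertices are distinct and lie outside $K$, and each of their parents in $U$ is in $K$ or is a proper ancestor in the forest. Conversely, each tree-like block with $|A|\le2r$ occurs for some $\chi$ and $K$. It therefore suffices to test whether $F(K,X)>\gamma|K|$ for some $X$, and to trace back the recurrence. There are at most $|\mathcal F|+1$ anchors, which gives the time bound. $\square$

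*Proof of Lemma 4.* Let $P_v$ be a candidate parent set of gain $g_v$. Let $R$ be the set of undecided vertices, initially $V$. Since

$$\sum_{u\in R}\ \sum_{v\in R:\,u\in P_v}g_v\le k\sum_{v\in R}g_v,$$

some $u\in R$ satisfies $\sum_{v\in R:\,u\in P_v}g_v\le kg_u$. Select $u$ and give it the parent set $P_u$. Give the empty parent set to each $v\in R$ with $u\in P_v$. Remove all these vertices from $R$ and repeat.

Each step collects at least a fraction $1/(k+1)$ of the sum of $g$ over the removed vertices. Unselected vertices are sources, and an arc between selected vertices points to the one selected earlier. So there is no cycle. $\square$

*Proof of Lemma 5.* In $B_a$, the vertices outside the layers are sources, and so is the tail of every arc from a lower to a higher layer. A cycle contains no source, so it would lie within one layer. Lemma 1 excludes this, and $B_a$ is a network.

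Each vertex with $g_v>0$ lies outside the layers for exactly one $a$. Hence for some $a$ we have $\sum_j w_G(U_j)\ge(1-1/t)w(G)$. Fix this $a$, and let $\Gamma=\sum_vg_v$.

A layer spans $t-1$ values of $\lfloor\log_\rho g_v\rfloor$. Its maximum $\gamma$ thus satisfies $\gamma\le\rho^{t-1}g_v$ for each member $v$. The total loss on line 6 is therefore at most $k\Gamma/\rho$.

If $u$ lies in a lower layer than $v$, then $\lfloor\log_\rho g_v\rfloor\ge\lfloor\log_\rho g_u\rfloor+2$, so $g_u\le g_v/\rho$. Charge each marked vertex to a vertex that caused its mark. Each vertex is charged at most $k$ times, so line 8 also loses at most $k\Gamma/\rho$.

By Lemma 4, $k\Gamma/\rho=\Gamma/((k+1)t)\le w(B^*)/t$. Thus $w(B^*)\ge(1-1/t)w(G)-2w(B^*)/t$, and

$$w(B^*)\ge\frac{t-1}{t+2}\,w(G)\ge(1-\varepsilon)w(G).\qquad\square$$

*Proof of Theorem 1.* Let $\mathcal N$ consist of the tree-like blocks with $|A|\le2r$. By Lemmas 1–3, Algorithm 1 takes time $2^{O(r)}|I|^{O(1)}$ and loses at most $(k+2)\gamma|U|/r$ against every decomposable network.

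For (b), take $U=V$ and $r=\lceil(k+2)/\varepsilon\rceil$. For (a), run Algorithm 2 with $r=3\rho^t=(k/\varepsilon)^{O(1/\varepsilon)}$. Since $k+2\le3k$, Lemma 5 applies. $\square$

*Proof of Theorem 2.* Let $\mathcal N$ consist of all blocks with $|A|\le r$ in which $K$ is exactly the set of parents of vertices of $A$ that lie in $U\setminus A$. For constant $r$, these can be listed in polynomial time.

To apply Lemma 1, we divide the skeleton of $G$ on $U$ recursively, following Frederickson [10]. Assume $cr^{-\delta}\le1/12$, and start from the single region $U$. Replace any region of size $m>r$ by $X\cup S$ and $Y\cup S$, using a separator of the subgraph that it induces. Each new region has size at most $3m/4$, and the two sizes sum to at most $m(1+cm^{-\delta})$. Every edge stays inside some region.

Along a branch of the recursion, the sizes of the split regions, read backwards, exceed $r,\ (4/3)r,\ (4/3)^2r,\dots$. The final regions therefore have total size at most $(1+\eta)|U|$, where

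$$1+\eta=\exp\Bigl(\frac{cr^{-\delta}}{1-(3/4)^\delta}\Bigr).$$

Call a vertex *shared* if it lies in several final regions. There are at most $\eta|U|$ shared vertices, with at most $2\eta|U|$ occurrences in total.

Form one block from the unshared vertices of each region. Its set $K$ consists of shared vertices of that region. Form also a singleton block, with $|K|\le k$, from each shared vertex. Then $\sum_i|K_i|\le(k+2)\eta|U|$.

Since $\eta\to0$ as $r\to\infty$, a constant $r$ achieves $1/r+(k+2)\eta\le k\rho^{-t}$. Lemmas 1 and 5 complete the proof. $\square$

### A.2 Hardness

We use two consequences of the PCP theorem. Both distinguishing problems below are NP-hard under polynomial-time many-one reductions.

* **(H1)** [13] Given a 3-CNF formula, distinguish the case that it is satisfiable from the case that every assignment satisfies at most $9/10$ of its clauses.
* **(H2)** [1] For a suitable constant $\Delta$, given a graph $H$ of maximum degree at most $\Delta$ and an integer $\kappa$, distinguish $\alpha(H)\ge\kappa$ from $\alpha(H)<\kappa/10$. Here $\alpha$ is the independence number.

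In (H2) we may delete isolated vertices and lower $\kappa$ by their number. We may then assume $1\le\kappa\le|V(H)|$, as other instances are trivial.

We first treat arbitrary local scores, and then convert them to a set function.

**Lemma 6.** *For instances with at most $\Delta+1$ parents and polynomially bounded nonnegative integer gains, it is NP-hard to distinguish $\mathrm{opt}_{\rm ch}\ge\theta_1$ from $\mathrm{opt}_{\rm BN}<\theta_1$, where $\theta_1$ is a given positive integer.*

*Proof.* Apply both reductions to the same SAT instance. This gives a formula with $\nu$ variables and clauses $C_1,\dots,C_m$, and a pair $(H,\kappa)$. Either both are yes-instances or both are no-instances. Order $V(H)$. For $x\in V(H)$, let $x^{(1)},\dots,x^{(\Delta)}$ list all neighbors of $x$, with repetitions if necessary.

*Variables.* Let $x$ range over $V(H)$, $\ell$ over the $2\nu$ literals, and $j$ over $1,\dots,m$. There are three kinds of variables.

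* There is a *clause variable* $e(x,j)$.
* There are *guards* $d(x,\ell,j,a)$ for $1\le a\le\Delta$. They form the ordered *group* $D(x,\ell,j)$.
* There are *states* $q(i,x,\ell,j)$ for $1\le i\le\kappa$, and two further states $q_{\rm start}$ and $q_{\rm end}$.

The group of the state $q=q(i,x,\ell,j)$ is $D(q)=D(x,\ell,j)$, and $D(q_{\rm end})=\emptyset$. The states are linked by the following acyclic system of transitions.

* $q_{\rm start}\to q(1,x,\ell,1)$, if $\ell$ is a literal of the first variable.
* $q(i,x,\ell,j)\to q(i,x,\ell,j+1)$.
* $q(i,x,\ell,m)\to q(i,x,\ell',1)$, if the variable of $\ell'$ immediately follows that of $\ell$.
* $q(i,x,\ell,m)\to q(i+1,x',\ell',1)$, if $x<x'$, $\ell$ is a literal of the last variable, and $\ell'$ is a literal of the first.
* $q(\kappa,x,\ell,m)\to q_{\rm end}$, if $\ell$ is a literal of the last variable.

A path from $q_{\rm start}$ to $q_{\rm end}$ amounts to selecting $\kappa$ distinct vertices of $H$ and one truth assignment for each. It visits exactly $\kappa\nu m$ nonempty groups, all different.

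*Families.* Put $L=m|V(H)|$ and

$$\theta_0=L\kappa\nu m\Delta+m(|V(H)|-\kappa).$$

The table lists all candidate families. The score of a family is minus its cost.

| Variable | Parent set | Cost |
|---|---|---|
| $q_{\rm start}$ | $\emptyset$ | $0$ |
| state $q\ne q_{\rm start}$ | $\emptyset$ | $\theta_0+1$ |
| | $\{q'\}\cup D(q)$, for a transition $q'\to q$ | $0$ |
| | $\{q_{\rm end}\}$, if $q\ne q_{\rm end}$ | $0$ |
| guard $d=d(x,\ell,j,a)$ | $\emptyset$ | $L$ |
| | $q'$ and the guards before $d$ in $D(q)$, for a transition $q'\to q$ with $d\in D(q)$ | $L$ |
| | $\{q_{\rm end},e(x,j)\}$ or $\{q_{\rm end},e(x^{(a)},j)\}$ | $0$ |
| $e(x,j)$ | $\emptyset$ or $\{q_{\rm end}\}$ | $1$ |
| | $D(x,\ell,j)$, for $\ell\in C_j$ | $0$ |

All gains are nonnegative and polynomially bounded. Let $\theta_1$ be the cost of the empty network minus $\theta_0$. Then $\theta_1\ge1$, and a network has gain at least $\theta_1$ exactly when it has cost at most $\theta_0$.

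*Yes-instances.* Take an independent set $J$ of size $\kappa$. Take the path that selects $J$, with a satisfying assignment for each of its vertices. Assign parent sets in the following order.

1. For each transition $q'\to q$ along the path, the guards of $D(q)$ and then $q$ take the parent sets belonging to that transition.
2. Each state off the path takes $\{q_{\rm end}\}$.
3. For $x\in J$, the variable $e(x,j)$ takes $D(x,\ell,j)$ for a true literal $\ell\in C_j$. This group lies on the path and is thus a clique. For $x\notin J$, the variable $e(x,j)$ takes $\{q_{\rm end}\}$.
4. For each remaining guard $d(x,\ell,j,a)$, choose $z\in\{x,x^{(a)}\}\setminus J$. The guard takes $\{q_{\rm end},e(z,j)\}$, whose members are adjacent by step 3.

Every parent set is a clique of earlier variables, so the network is decomposable. Its cost is $\theta_0$.

*No-instances.* Suppose that some network has cost at most $\theta_0$. Then no state other than $q_{\rm start}$ has an empty parent set. No ancestor of $q_{\rm end}$ can have $q_{\rm end}$ as a parent. Tracing parents back from $q_{\rm end}$ therefore yields a path of transitions from $q_{\rm start}$.

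The $\kappa\nu m\Delta$ guards in the groups of this path are ancestors of $q_{\rm end}$, so each costs $L$. Since $L>m(|V(H)|-\kappa)$, every other guard costs $0$.

We count the clause variables of cost $0$. If $e(x,j)$ uses a group on the path, then $x$ is selected and its assignment satisfies $C_j$. There are at most $9m\kappa/10$ such variables.

Now suppose that $e(x,j)$ uses a group $D(x,\ell,j)$ off the path. By acyclicity, its guard $d(x,\ell,j,a)$ cannot have the parent $e(x,j)$, so it has the parent $e(x^{(a)},j)$. Thus $e(x',j)$ is an ancestor of $e(x,j)$ for every neighbor $x'$ of $x$. For fixed $j$, the vertices $x$ of this kind therefore form an independent set. There are fewer than $m\kappa/10$ such variables in total.

Hence more than $m(|V(H)|-\kappa)$ clause variables cost $1$. The total cost exceeds $\theta_0$, a contradiction. $\square$

*Proof of Theorem 3.* Take an instance $(V,\mathcal F,w)$ from Lemma 6, with $n$ variables and gains at most $W$, where $W\ge1$. Put $k=\Delta+2$ and $Y_i=2W(n+1-i)$ for $1\le i\le n$.

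*Construction.* Add a variable $o$, and a *key* $h(f,i)$ for each $f\in\mathcal F$ and $1\le i\le n$. For $f=(v,P)$ and any $f'\in\mathcal F$, introduce the following weighted sets, called *terms*:

* $\{o,h(f,1)\}$, of weight $Y_1$;
* $\{h(f',i-1),h(f,i)\}$, of weight $Y_i$, for $i\ge2$;
* $\{h(f,i),v\}$, of weight $W$;
* $\{h(f,i),v\}\cup P$, of weight $w(v,P)$, if $P\neq\emptyset$.

A set is *admissible* if it is contained in a set of one of the forms

$$\text{(i) }\{h(f,i),v\}\cup P,\qquad\text{(ii) }\{h(f',i-1),h(f,i)\}\cup P,\qquad\text{(iii) }\{o,h(f,1)\},$$

where again $f=(v,P)$. These sets have at most $k+1$ elements.

The new instance consists of $R=Y_1+1$ copies of this construction that share only $o$. If $S$ is admissible in some copy, let $s(S)$ be the total weight of the terms contained in $S$. Otherwise let $s(S)=-|S|$. Singletons have score $0$, so scores equal gains. Put

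$$Z=nW+|\mathcal F|\sum_{i=1}^nY_i,\qquad\theta=R(Z+\theta_1).$$

The instance and all its numbers have polynomial size.

If $Q\cup\{u\}$ is admissible, then $s(u,Q)$ is the total weight of the terms inside $Q\cup\{u\}$ that contain $u$. Otherwise $s(u,Q)<0$, whether or not $Q$ is admissible.

*Yes-instances.* Let $G$ be a decomposable network of gain at least $\theta_1$, with parent sets $P_v$. Define $\tau$ as in the proof of Lemma 2, with $U=V$. Let $i(v)$ be the depth of $v$ below $\bot$, and put $h_v=h((v,P_v),i(v))$. In every copy, choose the following parent sets.

* The key $h_v$ takes $\{o\}$ if $P_v=\emptyset$, and $\{h_{\tau(v)}\}\cup P_v$ otherwise.
* The variable $v$ takes $\{h_v\}\cup P_v$.
* Every other key $h(f,i)$ takes $\{h(f,i-1)\}$, or $\{o\}$ if $i=1$.

This is acyclic: list $o$, then the pairs $h_v,v$ in the topological order of $G$, and then the other keys by increasing $i$. It is decomposable, because each $P_v$ is a clique, $h_v$ is adjacent to all of $P_v\cup\{v\}$, and (2) holds. Each key $h(f,i)$ scores $Y_i$, and each $v$ scores $W+w(v,P_v)$. The total is at least $\theta$.

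*No-instances.* Consider any network on the new variables. We bound each local score, and need only consider admissible families. The variable $o$ scores at most $Y_1$.

A key $h(f,i)$ with $f=(v,P)$ scores at most $Y_i$:

* In a set of form (i), it scores at most $2W\le Y_i$.
* In a set of form (iii), we have $i=1$, and it scores at most $Y_1$.
* As the second key in a set of form (ii), it scores at most $Y_i$, because $v\notin P$.
* As the first key in a set of form (ii), it scores at most $Y_{i+1}+2W=Y_i$.

Finally, let $u$ be an original variable with parent set $Q$. Only one key can occur in the terms contributing to $s(u,Q)$, namely the key in form (i) or the first key in form (ii). Let this key belong to the family $(v,P)$. If $v\ne u$, the score is at most $w(v,P)\le W$. If $v=u$, it is at most $W$, plus $w(u,P)$ in case $P\subseteq Q$.

Thus in every case $s(u,Q)\le W+w(u,P_u)$ for some original candidate $P_u\subseteq Q$, possibly empty. Within a copy, the sets $P_u$ define a subgraph of a DAG. They therefore form a network of the original instance, whose gain is at most $\theta_1-1$. The total score is at most

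$$Y_1+R(Z+\theta_1-1)=\theta-1.\qquad\square$$

*Proof of Corollary 1.* For item 1, comparing the computed number with $\theta$ solves the problem of Theorem 3. For item 2, take $\varepsilon=1/(2\theta)$. In a yes-instance the returned gain is an integer exceeding $\theta-1$, and in a no-instance it is less than $\theta$.

For item 3, we use the clique weights of [25]. Write the set function constructed for Theorem 3 as $s(S)=\sum_{T\subseteq S}\hat s(T)$. The score of a decomposable network is the sum of $\hat s(T)$ over the nonempty cliques $T$ of its skeleton, since each clique is counted once, at its last vertex. Here $\hat s$ vanishes on singletons.

Add two variables $a,b$ and raise the parent bound by two. Give the weight $1-\theta$ to $\{a,b\}$, the weight $\hat s(T)$ to $T\cup\{a,b\}$ for nonempty $T$, and the weight $0$ to all other sets. A chordal graph without the edge $ab$ has gain $0$. With that edge, its gain is $1-\theta$ plus the old gain of the subgraph induced by the common neighbors of $a$ and $b$. This subgraph is chordal, with cliques of size at most $k+1$. Conversely, adding two universal vertices preserves chordality. So a positive gain is possible exactly when the old instance has $\mathrm{opt}_{\rm ch}\ge\theta$.

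For item 4, take $H$ from (H2). Let each vertex have one nonempty candidate parent set, its neighborhood, with gain $1$. A set of vertices can use these parent sets simultaneously exactly when it is independent. Hence $\mathrm{opt}_{\rm BN}=\alpha(H)$. $\square$
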